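\documentclass[a4paper,11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\allowdisplaybreaks
\title{Guarantees with a Fixed Failure Probability in Repeated Games:\\ State-Independent Private Monitoring and Outage Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

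\begin{abstract}
We consider finite zero-sum repeated games with incomplete information on both sides. Actions are observed only through private signals, whose joint law depends arbitrarily on the current actions but not on the state. We prove that the largest average payoff that can be guaranteed with probability $1-\eps$ in $n$ stages converges, for all but countably many $\eps$. The value also converges for every continuous utility of the action frequencies. For Lipschitz utilities of the final frequencies the error is $O(n^{-1/3}\ln^{2/3}n)$, and the exponent $1/3$ cannot be improved. The limits depend on the signals only through two linear subspaces, which specify the mixed actions that each player cannot tell apart. Thus the convergence theorem of Mertens and Zamir holds without risk neutrality, even when both players have hidden actions. As an application, we identify the $\eps$-capacity of a class of compound arbitrarily varying channels with a limit of such guarantees, again for all but countably many $\eps$. In this class the encoder and decoder share randomness, and the decoder sees the adversary's inputs.
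\end{abstract}

\section{Introduction}

A player who has to finish a long interaction above a target cares about the probability of missing it. Delgosha, Gohari and Akbarpour \cite{DGA} studied repeated games with incomplete information from this point of view. For publicly observed actions, they found the largest payoff that can be secured with a failure probability tending to zero. They were motivated by players who are not risk neutral, and by the tradeoff between using and hiding side information. At vanishing failure probability, however, much of this tradeoff disappears. The opponent may guess the state, so his side information does not enter the answer.

We ask the following question: \emph{what can be guaranteed with a fixed failure probability $\eps$, when each player sees the other only through noisy private signals?} The first difficulty is to show that the question has an asymptotic answer. The accumulated payoff now affects how one should play, and neither player knows it, even conditionally on the state. In general repeated games with signals, the $n$-stage values need not converge \cite{Ziliotto}.

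A small example shows what is new. Let the state $S$ be a fair bit known to nobody. At each stage Alice and Bob each choose a bit, and Alice loses one unit if both bits equal $S$ (Figure~\ref{fig}). Fix $\eps<1/2$. If actions are public, Alice's limiting guarantee is $-1/4$. If the players observe nothing, it is
\begin{equation}\label{eq:cos}
-\frac{1}{4\cos^2\big(\pi/(2k+2)\big)},\qquad k=\Big\lfloor\frac1{1-2\eps}\Big\rfloor .
\end{equation}
If they observe nothing and Bob knows $S$, it is $-1/2$. These values are derived in Example~\ref{ex:dark}. So both the monitoring and Bob's side information matter, and the guarantee can have infinitely many jumps. The second case also shows that players who start without private information can create it by randomizing in secret.

\begin{figure}[h]
\centering
$\begin{array}{c|cc} s=0& b=0&b=1\\\hline a=0&-1&0\\ a=1&0&0\end{array}$
\qquad\qquad
$\begin{array}{c|cc} s=1& b=0&b=1\\\hline a=0&0&0\\ a=1&0&-1\end{array}$
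\caption{Alice's payoffs in a classical game, also used in \cite{DGA}.}\label{fig}
\end{figure}

\textbf{Motivation from information theory:}
On a slowly fading channel one normally accepts a fixed outage probability, since otherwise the worst state dictates the rate. If there is also a jammer, the transmitter and the jammer each know something about the state and listen to each other over noisy links. Decoding succeeds when the accumulated mutual information exceeds the size of the message. This is a threshold game of the kind just described.

\textbf{Our contribution:}
We treat all finite games in which the law of the signals does not depend on the state. The side information of the players may be correlated, and so may their signals.
\begin{itemize}
\item The guarantee at level $\eps$ converges outside a countable set of levels (Theorem~\ref{thm:main}). The value converges for every continuous utility of the path of action frequencies (Theorem~\ref{thm:utility}).
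\item For Lipschitz utilities of the final frequencies, the error is $O(n^{-1/3}\ln^{2/3}n)$. This is optimal up to the logarithm (Example~\ref{ex:rate}).
\item The limits depend only on which mixed actions the signals can distinguish. The amount of noise and the correlation between the signals are irrelevant.
\item For the channel of \cite{DGA}, and for its version with noisy observations, the $\eps$-capacity is a limit of such guarantees outside a countable set of levels (Theorem~\ref{thm:channel}). Even for noiseless observations, the converse uses the previous item for a game with private monitoring.
\end{itemize}
The convergence results come from one statement that involves no payoffs (Proposition~\ref{prop:coupling}). A strategy of Bob for one long horizon and a strategy of Alice for another can always be completed to two plays with almost the same frequencies. We characterize the limits through finite games with error bounds, and do not give a closed formula. State-dependent signals are not covered.

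\textbf{Related work:}
For expected payoffs, convergence is due to Aumann and Maschler \cite{AM} with one informed player, to Mertens and Zamir \cite{MZ} with two, and to Mertens \cite{Mertens} with state-independent signals. In the last case the error is $O(n^{-1/3})$, and this order is attained \cite{Zamir}; see \cite[Chapter VI]{MSZ}.

Nonlinear objectives are well understood when actions are observed. Vieille \cite{Vieille} proved Blackwell's conjecture \cite{Blackwell} on weak approachability. Cardaliaguet \cite{Card} and Oliu-Barton \cite{OB} proved that differential games with private types and observed controls have a value under Isaacs' condition. For public actions, our convergence statements are discrete-time counterparts of these results. Tail-measurable payoffs with one informed player are studied in \cite{CLS}.

Under partial monitoring, Perchet \cite{Perchet} characterized approachable convex sets and showed that a set may be neither weakly approachable nor weakly excludable. Kwon and Perchet \cite{KP} obtained the rate $n^{-1/3}$ for approachable polytopes. The work closest to ours is that of Perchet and Quincampoix \cite{PQ}. There one player monitors perfectly, and the target must be reached for every sequence of actions compatible with the other player's observations. This turns the problem into one with full monitoring. That reduction does not apply here, because the probabilities of the hidden histories of both players matter.

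In information theory, Jose and Kulkarni \cite{JK} found the $\eps$-capacity of finite compound channels under stochastic codes, where the jammer moves once. Compound arbitrarily varying channels with vanishing error are studied in \cite{DGA,CAVC}.

Our proof borrows several ideas. Steering two plays towards each other is the control with a guide of Krasovskii and Subbotin \cite{KS}. Occasional probing, and charging revealing moves to a bounded stock of information, go back to \cite{AM}. Lemma~\ref{lem:reg} is a weak regularity lemma in the spirit of \cite{FK,Tao}, with the objective of entropy-constrained quantization \cite{CLG}. Lemma~\ref{lem:gain} is a chaining argument.

\textbf{Organization:}
Section~\ref{sec:def} sets up the problem. Section~\ref{sec:review} recalls the case of vanishing failure probability and outlines our method. Section~\ref{sec:main} contains the main results and their proofs, and Section~\ref{sec:app} contains the coding theorem.

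\subsection{Notation}
We write $X_{[i]}=(X_1,\dots,X_i)$. The set of distributions on $\mA$ is $\Delta(\mA)$, the point mass at $a$ is $e_a$, and $x\otimes y$ is the matrix with entries $x(a)y(b)$. For vectors and matrices, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ is the sum of the absolute values of the entries. For a random vector, $\|X\|^2=\E|X|^2$. Entropy, mutual information, the divergence $\mathrm{KL}$ and coding rates are in nats. For $n\ge2$ put
\[
\rho_n=\big((\ln n)^2/n\big)^{1/3}\in(0,1).
\]
The letter $K$ denotes a constant that may change from line to line. It never depends on the horizons or the strategies.

\section{Definitions and Problem Statement}\label{sec:def}

Alice maximizes and Bob minimizes. All alphabets are finite. The game $\Gamma_n^Q$ is played as follows.
\begin{itemize}
\item A state $S\in\mS$ is drawn once from a prior $p$. Alice learns $S_A\in\mS_A$ and Bob learns $S_B\in\mS_B$. Both are functions of $S$.
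\item At each stage $i=1,\dots,n$ they simultaneously choose $A_i\in\mA$ and $B_i\in\mB$. Both know $n$.
\item A pair $(C_i,D_i)$ is then drawn from the \emph{monitoring channel} $Q(c,d|A_i,B_i)$. Alice sees only $C_i$ and Bob sees only $D_i$.
\item Alice's average payoff is $\sigma_n=\frac1n\sum_{i=1}^n g_S(A_i,B_i)$.
\end{itemize}
Behavioral strategies have the form $\alpha(a_i|s_A,a_{[i-1]},c_{[i-1]})$ and $\beta(b_i|s_B,b_{[i-1]},d_{[i-1]})$. By Kuhn's theorem we may also allow arbitrary private randomization. \emph{Perfect monitoring} is the case $C_i=B_i$, $D_i=A_i$.

\begin{definition}
For $\eps\in(0,1)$, the guarantee $v_n^Q(\eps)$ is the supremum of the numbers $v$ for which Alice has a strategy such that $\PP(\sigma_n<v)\le\eps$ against every strategy of Bob.
\end{definition}
The game whose payoff is the indicator of $\{\sigma_n\ge v\}$ is finite. By the minimax theorem, $v_n^Q(\eps)$ is unchanged if Alice may choose her strategy after learning Bob's.

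\begin{definition}
The frequency path $Z_n:[0,1]\to\RR^{\mA\times\mB}$ is the linear interpolation of
\[
Z_n(i/n)=\frac1n\sum_{j\le i}e_{A_j}\otimes e_{B_j},\qquad i=0,\dots,n .
\]
It belongs to the set $\mathcal Z$ of paths that start at $0$ and are $1$-Lipschitz for $|\cdot|_1$. This set is compact in the uniform norm. For a utility $\Phi:\mS\times\mathcal Z\to\RR$, let
\[
\VV_n^Q(\Phi)=\max_\alpha\min_\beta\E\,\Phi(S,Z_n)=\min_\beta\max_\alpha\E\,\Phi(S,Z_n).
\]
\end{definition}

\begin{definition}
Define linear maps $\Lambda_A$ on $\RR^\mB$ and $\Lambda_B$ on $\RR^\mA$ by
\[
(\Lambda_Ay)(a,c)=\sum_{b,d}y(b)Q(c,d|a,b),\qquad (\Lambda_Bx)(b,d)=\sum_{a,c}x(a)Q(c,d|a,b).
\]
Their kernels are the blind spaces of Alice and Bob. For another monitoring channel $Q'$ on the same action sets, with maps $\Lambda_A'$ and $\Lambda_B'$, write $Q\succeq Q'$ if
\[
\ker\Lambda_A\subseteq\ker\Lambda'_A\qquad\text{and}\qquad\ker\Lambda'_B\subseteq\ker\Lambda_B .
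\]
\end{definition}
Thus $\Lambda_Ay=\Lambda_Ay'$ means that no action of Alice lets her distinguish the mixed actions $y$ and $y'$. The relation $Q\succeq Q'$ says that under $Q$ Alice can distinguish at least as much as under $Q'$, and Bob at most as much.

\section{Review of the Vanishing Failure Regime}\label{sec:review}

For $q\in\Delta(\mS)$, let $\mathfrak u(q)$ be the value of the matrix game $\sum_sq(s)g_s$.

\begin{thm}[{\cite[Theorem 2]{DGA}}]\label{thm:DGA}
Assume perfect monitoring and a prior with full support. The supremum of the payoffs that Alice can guarantee with failure probability tending to zero is the minimum of $\mathfrak u(q)$ over all $q$ on whose support $S_A$ is constant.
\end{thm}

We use this theorem only in the examples. Its proof cuts the game into blocks and applies the theory of expected payoffs to each block. That theory has two ingredients. Payoffs are additive, so the past matters only through beliefs about the side information. Also, side information has bounded entropy, so at most stages a player reveals almost none of it.

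Both ingredients fail at a fixed $\eps$. The hidden actions played so far are relevant private information, and their entropy grows linearly with time. Here is how we get around this. We run two games side by side, and let $F$ be the difference of their accumulated frequencies. It is a function of two private histories. We describe each history at about $\log_2n$ resolutions, keeping only what is worth its entropy for approximating $F$. The cost of the best descriptions serves as a potential. A player can push the two games apart only by making his observable behavior depend on these descriptions. His signals then reveal the descriptions, which lowers the potential and pays for the push.

\section{Guaranteeing with a Fixed Failure Probability}\label{sec:main}

Define the nondecreasing, right-continuous function
\[
v^Q(\eps)=\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}v_n^Q(\eps+\delta),\qquad 0<\eps<1 .
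\]

\begin{thm}\label{thm:main}
Consider any game of Section~\ref{sec:def}.
\begin{enumerate}
\item[(a)] There is a constant $K$, depending only on $Q$, $\max|g|$ and $\min(|\mS_A|,|\mS_B|)$, such that for $n\ge2$ and $0<\delta<\min(\eps,1-\eps)$,
\begin{equation}\label{eq:main}
v^Q(\eps-\delta)-\frac{K\rho_n}{\delta}\ \le\ v_n^Q(\eps)\ \le\ v^Q(\eps+\delta)+\frac{K\rho_n}{\delta}.
\end{equation}
Hence $v_n^Q(\eps)\to v^Q(\eps)$ at every continuity point of $v^Q$, and so for all but countably many $\eps$.
\item[(b)] If $Q\succeq Q'$, then $v^Q\ge v^{Q'}$. In particular $v^Q$ depends on $Q$ only through the two blind spaces.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:utility}
In any game of Section~\ref{sec:def} and for every continuous $\Phi$, the limit $\VV^Q(\Phi)=\lim_n\VV_n^Q(\Phi)$ exists. If $Q\succeq Q'$, then $\VV^Q(\Phi)\ge\VV^{Q'}(\Phi)$. If $|\Phi(s,z)-\Phi(s,z')|\le\ell\,|z(1)-z'(1)|_1$ for all $s,z,z'$, then
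\[
|\VV_n^Q(\Phi)-\VV^Q(\Phi)|\le K\ell\rho_n\qquad(n\ge2),
\]
where $K$ depends only on $Q$ and $\min(|\mS_A|,|\mS_B|)$.
\end{thm}

Theorem~\ref{thm:utility} covers any continuous function of $\sigma_n$, the distance from an average vector payoff to any nonempty target set, and path functionals such as the largest drawdown.

\begin{example}\label{ex:dark}
We derive \eqref{eq:cos}. Suppose that there are no signals and that one player draws a frequency and then plays i.i.d. Up to $O(n^{-1/2})$ in $L^2$, Alice's loss is then $xy$ in state $0$ and $(1-x)(1-y)$ in state $1$. Here $x$ and $y$ are the frequencies of action $0$ for Alice and Bob, the other player's frequency being the empirical one. Put
\[
\phi=\frac\pi{2k+2},\qquad c=\frac1{4\cos^2\phi},\qquad t_j=\frac{\sin j\phi}{2\cos\phi\,\sin(j+1)\phi}.
\]
Then $(1-t_j)t_{j+1}=c$ and $0=t_0<t_1<\dots<t_{2k}=1$.

If $x=1-t_{2i+1}$, both losses are at most $c$ for $y\in[t_{2i},t_{2i+2}]$. Both cannot exceed $c$, since their product is at most $1/16$. So by drawing $i$ uniformly from $\{0,\dots,k-1\}$, Alice loses more than $c$ with probability at most $\frac12(1-\frac1k)$.

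Conversely, let Bob draw $y$ uniformly from $\{t_0,t_2,\dots,t_{2k}\}$. For fixed $x$, the set of $y$ at which both losses are below $c$ is an interval. If it contained $t_{2i}$ and $t_{2i+2}$, we would have both $1-x<t_{2i+1}$ and $x<1-t_{2i+1}$. So it contains at most one of Bob's points, and Alice loses at least $c$ with probability at least $\frac12(1-\frac1{k+1})$. This proves \eqref{eq:cos}.

Under perfect monitoring, Theorem~\ref{thm:DGA} gives $v^Q\ge-1/4$, and uniform play by Bob gives equality for $\eps<1/2$. If there are no signals and Bob knows $S$, then $x=1/2$ guarantees $-1/2$, and $B_i=S$ gives equality for $\eps<1/2$.
\end{example}

\begin{example}\label{ex:rate}
The exponent $1/3$ cannot be improved in either theorem. The argument is the usual one for costly observation \cite{Zamir,CBLS}. Let $S$ be uniform on $\{\pm1\}$ and known only to Bob. Let $\mA=\{-1,0,1\}$, $\mB=\{\pm1\}$ and
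\[
g_s(a,b)=(a-s)b-2\cdot\mathbf 1[a=0].
\]
Bob sees Alice's action. Alice sees Bob's action when she plays $0$, and nothing otherwise. Both blind spaces are zero and $\mathfrak u\equiv0$, so $v^Q\ge0$ by Theorems~\ref{thm:DGA} and~\ref{thm:main}(b). Uniform play by Bob shows that $v^Q\equiv0$.

Now let Bob play i.i.d.\ with mean $S\gamma$, where $\gamma=n^{-1/3}/2$. The actions $S,-S,0$ earn $0,-2\gamma,-2-\gamma$ in conditional mean. By Chebyshev's inequality, $\sigma_n$ is within $\gamma/4$ of the average of these means with probability $1-o(1)$. If in addition $\sigma_n\ge-\gamma/4$, then Alice has played $-S$ at most $n/4$ times and $0$ at most $n\gamma/4$ times. Her majority action then identifies $S$ from at most $n\gamma/4$ samples. Each sample has divergence at most $3\gamma^2$ between the two states. By Pinsker's inequality, such a test succeeds with probability at most $\frac12(1+\sqrt{3n\gamma^3/8})<\frac58$. Hence $\PP(\sigma_n<-\gamma/4)>1/3$ for large $n$, whatever Alice does. So $v_n^Q(1/3)\le-n^{-1/3}/8$. For $\Phi=\min(\sigma_n,0)$ we get $\VV_n^Q(\Phi)\le-n^{-1/3}/24$, while $\VV^Q(\Phi)=0$.
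\end{example}

The proofs need a potential and three lemmas. Fix an integer $L\ge1$. A \emph{position} consists of two independent finite random variables $U,V$ and a function $F=F(U,V)\in\RR^{\mA\times\mB}$ with $|F|\le2$. A \emph{description} of $V$ is a sequence $V_1,\dots,V_L$ of functions of $V$ such that each $V_j$ is a function of $V_{j+1}$. We let $V_0$ be constant. Descriptions of $U$ are defined in the same way. The \emph{potential} of the position is
\begin{equation}\label{eq:Psi}
\Psi=\|F\|^2+\min\frac1L\sum_{j=1}^L\Big(\|F-F_j\|^2+\|F-G_j\|^2+4^{-j}\big(H(U_j)+H(V_j)\big)\Big).
\end{equation}
The minimum is over all descriptions and all matrix-valued functions $F_j=F_j(U,V_j)$ and $G_j=G_j(U_j,V)$. Up to relabeling there are finitely many descriptions, so the minimum is attained, with $F_j=\E[F|U,V_j]$ and $G_j=\E[F|U_j,V]$. For each position we fix a minimizer and define the \emph{gradient}
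\[
\kappa=6F-\frac2L\sum_{j=1}^L(F_j+G_j).
\]
If $F$ is replaced by $F+\Xi$ while the $F_j$ and $G_j$ are kept, the quadratic terms in \eqref{eq:Psi} change by exactly
\begin{equation}\label{eq:expand}
\E\ip\kappa\Xi+3\|\Xi\|^2 .
\end{equation}

The first lemma says that $V_j$ determines every bounded linear measurement of the gradient to accuracy of order $2^{-j}$, however large the alphabets of $U$ and $V$ are.

\begin{lem}\label{lem:reg}
Let $\theta=\theta(U)\in\RR^{\mA\times\mB}$ satisfy $|\theta|\le1$, and let $r=\E[\ip\theta\kappa|V]$. Then
\[
\|r-\E[r|V_j]\|\le20\cdot2^{-j},\qquad 0\le j\le L .
\]
\end{lem}
\begin{proof}
Write $P_j=\E[\,\cdot\,|V_j]$ and $t_\theta=\E[\ip\theta F|V]$. Since $U$ and $V$ are independent,
\begin{equation}\label{eq:commute}
\E[\ip\theta{F_k}|V]=P_kt_\theta,\qquad \E[\ip\theta{G_k}|V]=t_{\theta_k},\qquad\text{where }\theta_k=\E[\theta|U_k].
\end{equation}
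We first show that for every $\theta$ with $|\theta|\le1$,
\begin{equation}\label{eq:reg}
\|t_\theta-P_jt_\theta\|\le2\cdot2^{-j}.
\end{equation}
For $j=0$ this follows from $|F|\le2$. For $j\ge1$, let $\xi=t_\theta-P_jt_\theta=\E[\ip\theta{F-F_j}|V]$, and assume that $\delta=\|\xi\|>0$. Let $J$ be an integer nearest to $\xi/\delta$. Then $\E|J|\le3/2$. Comparing the law of $J$ with the distribution $2^{-|i|}/3$ on the integers gives $H(J)\le\ln3+\frac32\ln2<\frac94$.

Replace $V_k$ by $(V_k,J)$ for all $k\ge j$, replace $F_j$ by $F_j+\delta J\theta$, and keep everything else. This is admissible in \eqref{eq:Psi}. The term $\|F-F_j\|^2$ changes by at most
\[
-2\E[\delta J\xi]+\E[\delta^2J^2]=\|\xi-\delta J\|^2-\delta^2\le-\tfrac34\delta^2 .
\]
The entropy terms grow by at most $\frac94\sum_{k\ge j}4^{-k}\le3\cdot4^{-j}$. Minimality gives $\frac34\delta^2\le3\cdot4^{-j}$, which is \eqref{eq:reg}.

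By \eqref{eq:commute}, $r=6t_\theta-\frac2L\sum_k(P_kt_\theta+t_{\theta_k})$. The $P_k$ are contractions, and they commute because the description is nested. Also $|\theta_k|\le1$. So \eqref{eq:reg} gives $\|r-P_jr\|\le(6+2+2)\cdot2\cdot2^{-j}$.
\end{proof}

\begin{lem}\label{lem:LP}
Let $\Lambda$ be a linear map on $\RR^\mB$. For $r\in\RR^\mB$ and $f\in\Lambda\Delta(\mB)$ put
\[
\varphi(r,f)=\max\{\ip ry:\ y\in\Delta(\mB),\ \Lambda y=f\}.
\]
Then $\varphi$ is $1$-Lipschitz in $r$ and concave in $f$. There is a constant $K$, depending only on $\Lambda$, such that
\begin{equation}\label{eq:mixed}
|\varphi(r,f)-\varphi(r,f')-\varphi(r',f)+\varphi(r',f')|\le K|r-r'|\,|f-f'| .
\end{equation}
\end{lem}
\begin{proof}
The first two properties are immediate. After deleting redundant equations, the constraints read $\mathbf My=h(f)$ and $y\ge0$, where $\mathbf M$ has full row rank and $h$ is affine. The program is feasible and bounded. So for each $(r,f)$ some basis $J$ of columns is both primal and dual feasible, and then
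\[
\varphi(r,f)=\ip{r_J}{\mathbf M_J^{-1}h(f)}.
\]
Primal feasibility of $J$ is a closed convex condition on $f$ alone. Dual feasibility is a closed convex condition on $r$ alone.

Parametrize the product of the segments $[r',r]$ and $[f',f]$ by the unit square. The square is covered by finitely many closed rectangles, one for each basis. Cut it along the lines containing their sides. Each resulting cell lies in any rectangle that contains its center. By the formula above, the mixed difference of $\varphi$ over a cell is at most $K|r-r'||f-f'|$ times the area of the cell, in absolute value. Summing over the cells gives \eqref{eq:mixed}.
\end{proof}

The third lemma replaces an arbitrary move by one that reveals nothing about $V$. The price depends only on what the move reveals about the description of $V$.

\begin{lem}\label{lem:gain}
Consider a position, a function $x=x(U)\in\Delta(\mA)$, and a random action $B\in\mB$ such that $(V,B)$ is independent of $U$. Let $\Lambda$ be a linear map on $\RR^\mB$ and put $f_j=\E[\Lambda e_B|V_j]$. There is a function $y=y(V)\in\Delta(\mB)$ such that $\Lambda y$ is constant and
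\[
\E\ip\kappa{x\otimes e_B}\le\E\ip\kappa{x\otimes y}+K\Big(2^{-L}+\sum_{j=1}^L2^{-j}\|f_j-f_0\|\Big),
\]
where $K$ depends only on $\Lambda$.
\end{lem}
\begin{proof}
Define $r\in\RR^\mB$ by $r(b)=\E[\ip\kappa{x\otimes e_b}|V]$, and let $r_j=\E[r|V_j]$. Applying Lemma~\ref{lem:reg} to each coordinate gives
\[
\|r-r_j\|\le K2^{-j},\qquad \|r_j-r_{j-1}\|\le\|r-r_{j-1}\|\le 2K2^{-j}.
\]
By independence, $\E\ip\kappa{x\otimes e_B}=\E\ip r{e_B}$. The vector $\E[e_B|V_L]$ is feasible for $\varphi(r_L,f_L)$. Therefore
\[
\E\ip\kappa{x\otimes e_B}\le\E\varphi(r_L,f_L)+\|r-r_L\| .
\]
Put $d_j=\E[\varphi(r_j,f_j)-\varphi(r_j,f_0)]$, so that $d_0=0$. Then
\begin{align*}
d_j&\stackrel{(a)}\le\E[\varphi(r_{j-1},f_j)-\varphi(r_{j-1},f_0)]+K\|r_j-r_{j-1}\|\,\|f_j-f_0\|\\
&\stackrel{(b)}\le d_{j-1}+K2^{-j}\|f_j-f_0\| .
\end{align*}
Here $(a)$ uses \eqref{eq:mixed} and the Cauchy--Schwarz inequality. Step $(b)$ uses Jensen's inequality given $V_{j-1}$, since $\varphi$ is concave in $f$ and $\E[f_j|V_{j-1}]=f_{j-1}$. Finally, let $y(V)$ attain $\varphi(r,f_0)$. Then $\Lambda y=f_0$ and
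\[
\E\varphi(r_L,f_L)=d_L+\E\varphi(r_L,f_0)\le d_L+\E\ip\kappa{x\otimes y}+\|r-r_L\| .
\]
Combining these inequalities proves the lemma.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:utility}}

Both theorems follow from the next proposition. Primes refer to the second game.

\begin{prop}\label{prop:coupling}
Let $Q\succeq Q'$ and $\nu=\min(n,m)\ge2$. Let $\beta$ be a strategy of Bob in $\Gamma_n^Q$, and let $\alpha'$ be a strategy of Alice in $\Gamma_m^{Q'}$. There are a strategy $\alpha$ in $\Gamma_n^Q$, a strategy $\beta'$ in $\Gamma_m^{Q'}$, and a coupling of the plays of $(\alpha,\beta)$ and $(\alpha',\beta')$ with the same state $S$, such that
\begin{equation}\label{eq:coupling}
\E|Z_n(\tau)-Z'_m(\tau)|_1\le K\rho_\nu\qquad\text{for every }\tau\in[0,1].
\end{equation}
The constant depends only on $Q$, $Q'$ and $\min(|\mS_A|,|\mS_B|)$.
\end{prop}

\begin{proof}
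Take $\beta$ and $\alpha'$ to be behavioral. Put $N=n+m$, $\eta=\rho_\nu$ and $L=\lceil\log_2\nu\rceil$.

\medskip\noindent\textbf{A joint process:}
We first work under an auxiliary law $\PP^0$, in which $S_A$ and $S_B$ are independent and have their true marginals. The process runs in rounds. In each round an independent coin selects the first game with probability $n/N$ and the second with probability $m/N$. One stage of the selected game is played. The rounds stop when one of the games is complete, so there are at most $N$ of them. After $t$ rounds we keep track of the following variables.
\begin{itemize}
\item $U^t$ is Alice's private history in the \emph{second} game, including $S_A$.
\item $V^t$ is Bob's private history in the \emph{first} game, including $S_B$.
\item $\Omega^t$ is a record of the coins and of the reports defined below.
\item $F^t$ is a matrix determined by $(\Omega^t,U^t,V^t)$, with $F^0=0$.
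\end{itemize}
We maintain by induction that $|F^t|\le2$, and that $U^t$ and $V^t$ are independent given $\Omega^t$. Conditionally on $\Omega^t=\omega$, the triple $(U,V,F)=(U^t,V^t,F^t)$ is then a position. Let $\Psi^t$ be its potential and $\kappa$ its gradient.

Let $\mathsf X$ be the set of functions $x(U)\in\Delta(\mA)$ for which $\Lambda_Bx$ is constant. Let $\mathsf Y$ be the set of functions $y(V)\in\Delta(\mB)$ for which $\Lambda'_Ay$ is constant. These are nonempty polytopes. By the minimax theorem there are $x_\omega\in\mathsf X$, $y_\omega\in\mathsf Y$ and a number $w$ such that
\begin{equation}\label{eq:saddle}
\E^0\ip\kappa{x_\omega\otimes y}\le w\le\E^0\ip\kappa{x\otimes y_\omega}\qquad(x\in\mathsf X,\ y\in\mathsf Y),
\end{equation}
where the expectations are conditional on $\omega$.

Suppose that the first game is selected. Bob draws $B$ from $\beta(\cdot|V)$. Independently, with probability $\eta$ Alice \emph{probes}, that is, she draws $A$ uniformly. Otherwise she draws $A$ from $x_\omega(U)$. The signals $(C,D)$ are drawn from $Q$. The report is $\zeta=(A,C)$ after a probe and is blank otherwise. We append $\zeta$ to the record and $(B,D)$ to $V$, leave $U$ unchanged, and set
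\[
F^{t+1}=F^t+\tfrac1n\,x_\omega(U)\otimes e_B .
\]
If the second game is selected, the roles are exchanged. Alice draws $A'$ from $\alpha'(\cdot|U)$. Bob probes with probability $\eta$, and otherwise draws $B'$ from $y_\omega(V)$. The signals $(C',D')$ are drawn from $Q'$. The report is $\zeta'=(B',D')$ after a probe and is blank otherwise. We append $\zeta'$ to the record and $(A',C')$ to $U$, leave $V$ unchanged, and set
\[
F^{t+1}=F^t-\tfrac1m\,e_{A'}\otimes y_\omega(V).
\]

Each game contributes at most $1$ to $|F^{t+1}|$. To check independence, consider a round of the first game. Given $(\omega,U,V)$, the probability of $(b,d)$ with a blank report is
\[
(1-\eta)\,\beta(b|V)\,(\Lambda_Bx_\omega(U))(b,d),
\]
and the probability of $(b,d)$ with report $(a,c)$ is $\eta\beta(b|V)Q(c,d|a,b)/|\mA|$. Neither depends on $U$, because $x_\omega\in\mathsf X$. So $(V,B,D,\zeta)$ is independent of $U$ given $\omega$, and the two private histories remain independent given the new record. In the same way, in a round of the second game the conditional law of $(A',C',\zeta')$ depends only on $(\omega,U)$. This completes the induction.

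When the rounds stop, the unfinished game is played to its end. The player with the given strategy keeps using it, and the other plays a fixed action.

\medskip\noindent\textbf{Growth of the potential:}
Condition on a nonterminal record $\Omega^t=\omega$ and on the selection of the first game. For every value of $\zeta$, the old descriptions $U_j,V_j$ and the old functions $F_j,G_j$ are admissible for the new position. We use them in \eqref{eq:Psi} and average over $\zeta$. The entropies $H(U_j)$ are unchanged, and $H(V_j)$ becomes $H(V_j|\zeta)$. By \eqref{eq:expand},
\begin{equation}\label{eq:drift}
\E^0\Psi^{t+1}\le\Psi^t+\frac1n\E^0\ip\kappa{x_\omega\otimes e_B}+\frac3{n^2}-\frac1L\sum_{j=1}^L4^{-j}I(V_j;\zeta).
\end{equation}
Let $f_j=\E^0[\Lambda_Ae_B|V_j]$ and $z_j=2^{-j}\|f_j-f_0\|$. After a probe with action $a$, the law of $C$ given $V_j$ is $f_j(a,\cdot)$. Pinsker's inequality therefore gives
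\[
4^{-j}I(V_j;\zeta)=4^{-j}\frac\eta{|\mA|}\sum_a\E^0\,\mathrm{KL}\big(f_j(a,\cdot)\,\big\|\,f_0(a,\cdot)\big)\ge\frac{\eta z_j^2}{2|\mA|}.
\]
Apply Lemma~\ref{lem:gain} with $\Lambda=\Lambda_A$. The resulting $y$ belongs to $\mathsf Y$, because $\ker\Lambda_A\subseteq\ker\Lambda_A'$. So by \eqref{eq:saddle},
\[
\E^0\ip\kappa{x_\omega\otimes e_B}\le w+K2^{-L}+K\sum_jz_j .
\]
For each $j$, maximizing a quadratic gives
\[
\frac{Kz_j}n-\frac{\eta z_j^2}{2|\mA|L}\le\frac{K^2|\mA|L}{2\eta n^2}.
\]
Since $\eta^3=(\ln\nu)^2/\nu$, we also have $2^{-L}\le1/\nu\le L^2/(\eta\nu)\le K\eta^2$. Substituting in \eqref{eq:drift},
\[
\E^0[\Psi^{t+1}\,|\,\omega,\text{ first game}]\le\Psi^t+\frac{w+K\eta^2}n .
\]
For the second game, exchange $U$ and $V$ and replace $F$ by $-F^{\mathsf T}$. This keeps the potential and replaces $\kappa$ by $-\kappa^{\mathsf T}$. We apply Lemma~\ref{lem:gain} with $\Lambda=\Lambda_B'$, and use $\ker\Lambda_B'\subseteq\ker\Lambda_B$ and the right half of \eqref{eq:saddle}. The same computation gives
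\[
\E^0[\Psi^{t+1}\,|\,\omega,\text{ second game}]\le\Psi^t+\frac{-w+K\eta^2}m .
\]
The two cases have probabilities $n/N$ and $m/N$, so $w$ cancels. The potential thus grows by at most $2K\eta^2/N$ per round in conditional mean. It starts at $\Psi^0=0$. Hence, for every stopping time $T$ of the record that does not exceed the last round,
\begin{equation}\label{eq:F0}
\E^0|F^T|^2\le\E^0\Psi^T\le2K\eta^2 .
\end{equation}

\medskip\noindent\textbf{The true prior:}
Now draw $S$ from $p$ and run the process with the same functions $x_\omega$ and $y_\omega$. Its transitions depend on $S$ only through $(S_A,S_B)$. So the law of the side information and the two plays has density $p(s_A,s_B)/(p(s_A)p(s_B))$ with respect to $\PP^0$. In particular, only histories of positive $\PP^0$-probability occur. The second moment of this density is
\[
\sum_{s_A,s_B}p(s_A|s_B)\,p(s_B|s_A)\le\min(|\mS_A|,|\mS_B|).
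\]
By \eqref{eq:F0} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:F}
\E|F^T|\le K\eta .
\end{equation}

\medskip\noindent\textbf{The strategies:}
In $\Gamma_n^Q$, Alice keeps track of $(\Omega^t,U^t)$ and tosses all the coins herself. She plays the rounds of the first game in reality, and forms the report from her own action and signal. She simulates the rounds of the second game privately. This is possible because the conditional law of $(A',C',\zeta')$ depends only on $(\omega,U)$. After the rounds stop, or at a pair $(\omega,U)$ of zero $\PP^0$-probability, she plays the fixed action. This defines a strategy $\alpha$.

When $\alpha$ is played against $\beta$, the variables $(S,\Omega^t,U^t,V^t)$ and the play of the first game have the same transition probabilities as in the joint process. So the first game of the joint process is a play of $(\alpha,\beta)$. Symmetrically, in $\Gamma_m^{Q'}$ Bob can keep track of $(\Omega^t,V^t)$ and simulate the rounds of the first game. This defines $\beta'$, and the second game is a play of $(\alpha',\beta')$.

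\medskip\noindent\textbf{Comparison of the frequencies:}
Fix $\tau$. Let $i_t$ and $i_t'$ be the numbers of stages of the two games played in $t$ rounds. Let $T$ be the first $t\ge0$ with $\max(i_t/n,i'_t/m)\ge\tau$, and put
\[
\widehat F=Z_n(i_T/n)-Z_m'(i_T'/m).
\]
A round of the first game contributes $\frac1n(e_A-x_\omega)\otimes e_B$ to $\widehat F-F^T$. Let $\bar x$ be the conditional law of $A$ given the whole past and $B$. It is a mixture of $x_\omega$ and the uniform law, so $|\bar x-x_\omega|\le2\eta$. The terms $\frac1n(e_A-\bar x)\otimes e_B$ are martingale differences. There are at most $n$ of them, each of norm at most $2/n$. So the total contribution of the first game has expected norm at most $2\eta+2/\sqrt n$. The same holds for the second game with $m$ in place of $n$. Since $\nu^{-1/2}\le K\eta$, inequality \eqref{eq:F} gives $\E|\widehat F|_1\le K\eta$.

The entries of $\widehat F$ add up to $i_T/n-i_T'/m$, and the larger of these two fractions lies in $[\tau,\tau+1/\nu]$. So both are within $|\widehat F|_1+1/\nu$ of $\tau$. The paths are $1$-Lipschitz, hence
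\[
|Z_n(\tau)-Z'_m(\tau)|_1\le3|\widehat F|_1+2/\nu .
\]
Taking expectations proves \eqref{eq:coupling}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $Q\succeq Q'$. Suppose that $\alpha'$ ensures $\PP(\sigma_m'<v)\le\eps$ in $\Gamma_m^{Q'}$. For any $\beta$ in $\Gamma_n^Q$, Proposition~\ref{prop:coupling} gives $\alpha$, $\beta'$ and a coupling with $\E|\sigma_n-\sigma'_m|\le K\rho_\nu$. By Markov's inequality,
\[
\PP(\sigma_n<v-K\rho_\nu/\delta)\le\eps+\delta .
\]
By the minimax theorem, a single $\alpha$ achieves this against every $\beta$. Therefore
\begin{equation}\label{eq:compare}
v_n^Q(\eps+\delta)\ge v_m^{Q'}(\eps)-K\rho_{\min(n,m)}/\delta .
\end{equation}
Take $Q'=Q$. Letting $n\to\infty$ with $m$ fixed gives the upper bound in \eqref{eq:main}. For the lower bound, apply \eqref{eq:compare} to the levels $\eps-\delta'$ and $\eps$, where $0<\delta'<\delta$. Let $m\to\infty$ and then $\delta'\uparrow\delta$. A monotone function has at most countably many discontinuities, so (a) is proved.

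For (b), apply \eqref{eq:compare} to the levels $\eps+\delta$ and $\eps+2\delta$. Let $n=m\to\infty$ and then $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:utility}]
Apply Proposition~\ref{prop:coupling} to strategies $\alpha'$ and $\beta$ that are optimal for $\Phi$. Then
\begin{equation}\label{eq:val}
\VV_m^{Q'}(\Phi)-\VV_n^Q(\Phi)\le\E[\Phi(S,Z_m')-\Phi(S,Z_n)].
\end{equation}
Using \eqref{eq:coupling} at the times $1/k,2/k,\dots,1$ gives
\[
\E\sup_\tau|Z_n(\tau)-Z_m'(\tau)|_1\le kK\rho_\nu+2/k
\]
for every $k$, so the left side tends to zero as $\nu\to\infty$. The function $\Phi$ is bounded and uniformly continuous. Hence the right side of \eqref{eq:val} also tends to zero. For $Q'=Q$ this shows that the values form a Cauchy sequence, and for $Q\succeq Q'$ it orders the limits. In the Lipschitz case the right side of \eqref{eq:val} is at most $K\ell\rho_\nu$. Sending either horizon to infinity gives the error bound.
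\end{proof}

\section{An Application}\label{sec:app}

Consider a channel $W(y|x,b,s)$ on finite alphabets, with encoder input $x\in\mX$, adversary input $b\in\mB$ and output $y\in\mY$. The state $S$ is drawn once from $p$. The encoder and decoder know $S_A$ and share unlimited randomness $\Theta$, which is hidden from the adversary. The adversary knows $S_B$. After the $i$th use, the adversary receives $D_i\sim W_E(\cdot|X_i)$ over an eavesdropping link, and the encoder receives $C_i\sim W_F(\cdot|B_i)$ over a feedback link. All channel noises are independent.

The message $M$ is uniform on $\lceil e^{nR}\rceil$ values, and $M,\Theta,S$ are independent. The input $X_i$ is a function of $(M,\Theta,S_A,C_{[i-1]})$; any private randomness can be included in $\Theta$. The adversary draws $B_i$ on the basis of $(S_B,B_{[i-1]},D_{[i-1]})$. The decoder computes $\hat M$ from $(\Theta,S_A,Y_{[n]},B_{[n]},C_{[n]})$. When both links are noiseless, this is the model whose capacity at vanishing error was found in \cite{DGA}.

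Let $\mathsf C(\eps)$ be the supremum of the rates $R$ for which, for all large $n$, some code has $\PP(\hat M\ne M)\le\eps$ against every adversary. The probability includes the draw of $S$. Define $\overline{\mathsf C}(\eps)$ in the same way, requiring such a code only for infinitely many $n$.

We use a variant of the auxiliary game of \cite{DGA}. Let $\mP_k$ be the set of distributions on $\mX$ whose probabilities are multiples of $1/k$. Alice chooses $\pi\in\mP_k$ and Bob chooses $b\in\mB$. The payoff $g_s(\pi,b)$ is the mutual information of $W(\cdot|\cdot,b,s)$ with input law $\pi$. The signals are independent, with $C\sim W_F(\cdot|b)$ and $D\sim\pi W_E$. So Bob sees a noisy sample from $\pi$, but not $\pi$ itself. Let $v^{(k)}$ be the limiting guarantee of this game. Put
\[
v^*=\sup_kv^{(k)},\qquad \mu_k=\max|g_s(\pi,b)-g_s(\pi',b)|,
\]
where the maximum is over all $s,b$ and all $\pi,\pi'\in\Delta(\mX)$ that differ by at most $1/k$ in each coordinate. By uniform continuity, $\mu_k\to0$.

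\begin{thm}\label{thm:channel}
For the channel above and every $\eps\in(0,1)$,
\[
\lim_{\delta\downarrow0}v^*(\eps-\delta)\le\mathsf C(\eps)\le\overline{\mathsf C}(\eps)\le v^*(\eps).
\]
Hence $\mathsf C(\eps)=\overline{\mathsf C}(\eps)=v^*(\eps)$ for all but countably many $\eps$. Moreover $v^{(k)}\le v^*\le v^{(k)}+\mu_k$, and $v^*$ depends on the two links only through the kernels of the linear maps $x\mapsto xW_E$ and $y\mapsto yW_F$.
\end{thm}

For instance, for binary inputs, an adversary who listens through a binary symmetric channel with crossover probability $0.49$ gives the same $v^*$ as one who sees the past inputs exactly.

We prove below that for all $k$ and all $0<\delta<\eps$,
\begin{equation}\label{eq:coding}
v^{(k)}(\eps-\delta)\le\mathsf C(\eps),\qquad\overline{\mathsf C}(\eps)\le v^{(k)}(\eps)+\mu_k .
\end{equation}
These bounds imply the inequalities displayed in the theorem. They also give $v^*(\eps)\le v^{(k)}(\eps+\delta)+\mu_k$, and hence $v^*\le v^{(k)}+\mu_k$ by right continuity. The two kernels determine the blind spaces of the auxiliary game, so the last claim follows from Theorem~\ref{thm:main}(b).

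\subsection{Converse}

There are two obstacles. An adversary who reacts to the inputs relays information about $M$ to the decoder. Also, the inputs are correlated through $M$, so they do not behave like fresh samples. We handle both by letting the adversary listen only rarely.

\medskip\noindent\textbf{A thinned game:}
Fix $k$ and $\lambda\in(0,1)$, and change the monitoring of the auxiliary game as follows. Draw $X\sim\pi$, $D\sim W_E(\cdot|X)$ and an independent bit $J$ with mean $\lambda$. Put $(\tilde X,\tilde D)=(X,D)$ if $J=1$, and let both be blank otherwise. Alice sees $(C,\tilde X)$ and Bob sees $\tilde D$.

The signal $\tilde X$ is independent of $C$ and its law does not depend on $b$, so Alice's blind space is unchanged. Bob's blind space is still $\{x\in\RR^{\mP_k}:\sum_\pi x(\pi)\pi W_E=0\}$, since this condition forces $\sum_\pi x(\pi)=0$. By Theorem~\ref{thm:main}(b), the thinned game also has limiting guarantee $v^{(k)}$.

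\medskip\noindent\textbf{From a code to a strategy:}
Fix a code of length $n$, rate $R$ and error probability at most $\eps$. Let $\beta$ be any strategy of Bob in the thinned game. The adversary can use it on the channel, by drawing the bits $J_i$ himself and discarding $D_i$ when $J_i=0$. Define $\tilde X_i$ and $\tilde D_i$ accordingly, and let $\mathcal G_i$ be generated by
\[
S,\ \Theta,\ B_{[i]},\ C_{[i-1]},\ \tilde X_{[i-1]},\ \tilde D_{[i-1]} .
\]
Given $\mathcal G_i$, the message is uniform among those whose inputs agree with the nonblank $\tilde X_j$, $j<i$. Indeed, no other factor of the likelihood involves the message. So the conditional law $\Pi_i$ of $X_i$ given $\mathcal G_i$ is a function of $(\Theta,S_A,C_{[i-1]},\tilde X_{[i-1]})$ that does not depend on $\beta$. We define it arbitrarily when no message agrees.

Every $\pi\in\Delta(\mX)$ is the mean of a random element of $\mP_k$ that is within $1/k$ of it in each coordinate. To see this, split $[0,1)$ into intervals of lengths $\pi(x)$ and count the points of a uniformly shifted grid of mesh $1/k$. In the thinned game, let Alice draw $\Theta$, compute $\Pi_i$ from her signals, and play a fresh rounding of $\Pi_i$. Call this strategy $\alpha$. By induction on $i$, the variables $(S,\Theta,B_{[n]},C_{[n]},\tilde X_{[n]},\tilde D_{[n]})$ have the same law under $(\alpha,\beta)$ as on the channel. Moreover,
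\begin{equation}\label{eq:round}
\sigma_n\ge\bar I-\mu_k,\qquad\text{where }\bar I=\frac1n\sum_ig_S(\Pi_i,B_i).
\end{equation}

\medskip\noindent\textbf{Concentration:}
On the channel, define
\begin{gather*}
q_i(y)=(1-\lambda)\sum_x\Pi_i(x)W(y|x,B_i,S)+\frac\lambda{|\mY|},\qquad \imath_i=\ln\frac{W(Y_i|X_i,B_i,S)}{q_i(Y_i)},\\
\psi_i(x)=\mathrm{KL}\big(W(\cdot|x,B_i,S)\,\|\,q_i\big),\qquad\bar\psi_i=\sum_x\Pi_i(x)\psi_i(x).
\end{gather*}
Then $\bar\psi_i\le g_S(\Pi_i,B_i)-\ln(1-\lambda)$, and
\[
\imath_i-\bar\psi_i=\big(\imath_i-\psi_i(X_i)\big)+\Big(1-\frac{J_i}\lambda\Big)\big(\psi_i(X_i)-\bar\psi_i\big)+\frac{J_i}\lambda\big(\psi_i(X_i)-\bar\psi_i\big).
\]
The first two terms are martingale differences for the full history, including $M$. The third is $\mathcal G_{i+1}$-measurable and has mean zero given $\mathcal G_i$. All three are bounded in terms of $W$ and $\lambda$. We apply Chebyshev's inequality to each of the three sums and to $\sum_iJ_i$. With probability $1-O(1/n)$, uniformly over the code and $\beta$,
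\begin{equation}\label{eq:conc}
\frac1n\sum_i\big(\imath_i+J_i\ln|\mX|\big)\le\bar I-\ln(1-\lambda)+\lambda+2\lambda\ln|\mX| .
\end{equation}

\medskip\noindent\textbf{Change of measure:}
We finish with the argument of Verd\'u and Han \cite{VH}. The variable
\[
O=(S,\Theta,B_{[n]},C_{[n]},\tilde X_{[n]},\tilde D_{[n]},Y_{[n]})
\]
determines $\hat M$. Let $P_M$ be its law given the message. Let $P_*$ be the law obtained by drawing each nonblank $\tilde X_i$ uniformly and each $Y_i$ from $q_i$, with the other transitions unchanged. This law does not depend on the message, and the left side of \eqref{eq:conc} equals $\frac1n\ln\frac{dP_M}{dP_*}(O)$. Since the decoding sets are disjoint,
\[
\PP\Big(\hat M=M,\ \frac{dP_M}{dP_*}(O)\le e^{n(R-\lambda)}\Big)\le e^{-nR}\,e^{n(R-\lambda)}=e^{-n\lambda}.
\]
Put $\gamma=2\lambda+2\lambda\ln|\mX|-\ln(1-\lambda)$. Together with \eqref{eq:conc}, the last bound gives $\PP(\bar I<R-\gamma)\le\eps+O(1/n)$. By \eqref{eq:round}, $\alpha$ guarantees $R-\gamma-\mu_k$ in the thinned game with failure probability at most $\eps+O(1/n)$.

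If such codes exist for infinitely many $n$, then \eqref{eq:main} gives $R-\gamma-\mu_k\le v^{(k)}(\eps+\delta)$ for all small $\delta>0$. Letting $\delta$ and $\lambda$ tend to zero proves the second bound in \eqref{eq:coding}.

\subsection{Achievability}

We build the codebook column by column, as in \cite{DGA}, and use a threshold decoder. Take $R\ge0$ and $\gamma>0$ with $R+2\gamma<v^{(k)}(\eps-\delta)$; if there are none, there is nothing to prove. By \eqref{eq:main}, for all large $n$ Alice has a strategy $\alpha$ in the auxiliary game such that $\PP(\sigma_n<R+2\gamma)\le\eps-\delta/2$ against every strategy of Bob.

\medskip\noindent\textbf{Encoding:}
The encoder runs $\alpha$ on $S_A$ and the signals $C_i$, using the shared randomness. Let $\Pi_i$ be its action at stage $i$. With fresh shared randomness, it draws $X_i(m)\sim\Pi_i$ independently for each message $m$, and sends $X_i(M)$. The decoder can reproduce all these draws. Given the past play and the current actions, $D_i$ has law $\Pi_iW_E$. So every adversary induces a play of the auxiliary game.

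\medskip\noindent\textbf{Decoding:}
Put
\[
\mathcal L_s(m)=\prod_{i=1}^n\frac{W(Y_i|X_i(m),B_i,s)}{\sum_x\Pi_i(x)W(Y_i|x,B_i,s)},
\]
where a factor with zero denominator is read as zero. The decoder outputs the unique $m$ with $\max_s\mathcal L_s(m)\ge e^{n(R+\gamma)}$, if there is one.

\medskip\noindent\textbf{Analysis of error:}
Unsent codewords do not influence the play. So, given $M$, the play and the outputs, the symbols $X_i(m)$ of a message $m\ne M$ are independent with laws $\Pi_i$. Thus $\mathcal L_s(m)$ has conditional mean at most $1$. By Markov's inequality and the union bound, some wrong message passes the test with probability at most $|\mS|e^{-n\gamma}$.

For the true message, $\ln\mathcal L_S(M)-n\sigma_n$ is a sum of $n$ bounded martingale differences. So the true message fails the test with probability at most $\PP(\sigma_n<R+2\gamma)+O(1/n)$. The total error probability is at most $\eps$ for all large $n$. This proves the first bound in \eqref{eq:coding} and completes the proof of Theorem~\ref{thm:channel}.

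\end{document}
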